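# Sharp Rates and Negative Transfer for Alternating Forward Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled training fits a deployment model together with teachers that see privileged features, and links the models through an agreement penalty on unlabeled data. In high dimensions it is carried out by alternating forward selection, in which each model in turn adds one atom and is refitted. For one teacher, Shi, Hagrass and Klusowski bounded the excess objective after $k$ sweeps by $O(\log k/k)$. We find the worst-case rate, up to constants, for every number of models and every quadratic agreement penalty. It is $1/k$, $\log k/k$, or $k^{-\alpha}$ with an explicit $\alpha<1$. The logarithm is necessary for one teacher. If the deployment model is matched to the mean of $J-1\ge2$ teachers, then $\alpha=2\sin(\pi/J)/(1+\sin(\pi/J))$, and the same exponent governs greedy backfitting with $J$ blocks. This loss carries over to prediction: at every stopping time, the deployment model can be polynomially worse than one trained without teachers. Rescaling all models by one common scalar after each sweep restores the rate $1/k$.

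## 1 Introduction

A predictor that will see only the features $X$ at deployment can still learn from privileged features $W$ recorded during training. The danger is negative transfer, in which a teacher built on $(X,W)$ makes the final predictor worse. Shi et al. (2026) respond by training the teacher and the deployment model on one objective. For large dictionaries they minimize it by forward selection in one model at a time, and their guarantee is within a logarithm of the classical rate for a single model.

This suggests that taking turns costs almost nothing. The question is statistical as well as computational, because each sweep enlarges the models and fits more noise. We determine the cost exactly.

**Problem Formulation.** We observe labeled points $(Z_i,Y_i)$, $i\le n$, and $m=N-n$ unlabeled points $Z_i$, $n<i\le N$, where $Z=(X,W)$. Let $F=(f_1,\dots,f_J)$. The deployment model $f_1$ uses only $X$, while each teacher $f_2,\dots,f_J$ also uses part of $W$. Fix weights $\lambda_j>0$ and a positive semidefinite $J\times J$ matrix $\Gamma$ with positive diagonal. The coupled objective is

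$$
\hat{\mathcal L}(F)=\frac1N\Big(\sum_{j=1}^J\lambda_j\sum_{i\le n}\ell\big(Y_i,f_j(Z_i)\big)+\sum_{i>n}F(Z_i)^\top\Gamma F(Z_i)\Big). \tag{1}
$$

The loss $\ell$ is the square loss unless we say otherwise. The main examples of the penalty $F^\top\Gamma F$ are

$$
\text{pairwise: }\sum_{j<l}\gamma_{jl}(f_j-f_l)^2\quad(\gamma_{jl}\ge0),\qquad
\text{ensemble: }\Big(f_1-\frac1{J-1}\sum_{j\ge2}f_j\Big)^2 .
$$

For $J=2$, both give the objective of Shi et al. (2026).

Model $j$ has a finite dictionary $\mathcal D_j$ of atoms with empirical $L^2$ norm at most one. For $H=(h_1,\dots,h_J)$, let $\|H\|_{\mathcal D}$ be the least value of $\sum_j\sum_\psi|c_{j,\psi}|$ over representations $h_j=\sum_{\psi\in\mathcal D_j}c_{j,\psi}\psi$.

**Alternating Forward Selection (AFS).** Start from $F^0=0$ and $S_j^0=\{0\}$. Sweep $k$ visits $j=1,\dots,J$ in order, keeping the other models at their latest values.

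1. **Select.** Among the atoms $\psi\in\mathcal D_j$ outside $S_j^{k-1}$, take one for which the minimum of $\hat{\mathcal L}$ over $f_j\in S_j^{k-1}+\mathbb R\psi$ is smallest. Call this span $S_j^k$. If no atom is left, put $S_j^k=S_j^{k-1}$.
2. **Refit.** Let $f_j^k$ minimize $\hat{\mathcal L}$ over $S_j^k$.

Our object of study is

$$
\mathcal R_k=\sup\big\{\hat{\mathcal L}(F^k)-\hat{\mathcal L}(H)\big\}.
$$

The supremum is over sample sizes, data, dictionaries, tie-breaking rules and comparators with $\|H\|_{\mathcal D}\le1$. By scaling, the excess over any $H$ is at most $\mathcal R_k\|H\|_{\mathcal D}^2$.

**Our Contributions.**

- **Sharp Rates for Every Coupling.** We determine $\mathcal R_k$ up to constants for every $\Gamma$ (Theorem 2.1). This also gives the sharp rate of greedy backfitting for any number of blocks (Corollary 2.3).
- **Negative Transfer from Alternation.** For the ensemble penalty with $J\ge3$, optimally stopped AFS has worst-case risk exponent $2\sin(\pi/J)/(1+3\sin(\pi/J))$. Ignoring the teachers gives exponent $1/2$ (Theorems 3.2 and 3.3).
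- **Convex Losses and a Repair.** We give rates for smooth convex losses, including the logistic loss, and show that one rescaling per sweep attains $1/k$ for every coupling (Theorems 2.5 and 2.6).

### 1.1 The Twist of a Coupling

Put $\Omega_{jl}=\Gamma_{jl}/\sqrt{\Gamma_{jj}\Gamma_{ll}}$, and let $\Pi$ be the orthogonal projector onto $\ker\Omega$. The order of the updates enters through the skew-symmetric matrix $\mathsf T_{jl}=\operatorname{sign}(j-l)\,\Omega_{jl}$. Define

$$
\kappa=\|\Pi\mathsf T\Pi\|_{\rm op},\qquad s=\frac1{\sqrt{1+\kappa^2}},\qquad \alpha=\frac{2s}{1+s}. \tag{2}
$$

We call $\kappa$ the *twist* of the coupling.

Informally, the penalty does not resist motion along $\ker\Omega$, and in those directions a sweep acts like a gradient step turned through an angle of up to $\arctan\kappa$. Each new atom changes the function being descended. A suitable sequence of atoms rotates it in step with the iterates, and the models then spiral away from the solution while the objective keeps decreasing.

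### 1.2 Related Work

**Privileged Information and Multiple Views.** Learning with privileged information goes back to Vapnik and Vashist (2009). Xia and Wainwright (2024) analyze two-stage pseudo-labeling and show how an inaccurate teacher causes harm. Pairwise penalties appear in Sindhwani et al. (2005) and Ding et al. (2022), and matching the mean of several teachers is standard in distillation (Hinton et al., 2015). The closest result to ours is Theorem 3.1 of Shi et al. (2026), which gives $\mathcal R_k=O(\log k/k)$ for their objective with $J=2$. We reuse their summation argument when $\kappa=0$.

**Greedy Approximation.** With a single block, orthogonal greedy selection has squared error $O(1/k)$ (DeVore and Temlyakov, 1996; Barron et al., 2008). Matching pursuit, which never refits, is polynomially slower (Livshitz and Temlyakov, 2003), and Klusowski and Siegel (2023) identified its exponent. We borrow two devices from this literature. Trading the growth of coefficients against the decrease of the error is due to DeVore and Temlyakov. Representing the target by atoms that are never selected comes from the lower bounds for matching pursuit. Our repair adapts the rescaling step of Petrova (2016).

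**Cyclic Projections and Block Descent.** With fixed spans, backfitting (Buja et al., 1989) is the method of cyclic projections. For a target in the sum of the spans, Borodin and Kopecká (2020) proved a rate whose exponent deteriorates with $J$. Reich and Zalas (2022) then showed that the squared error is $O(1/k)$ for every $J$. We show that the deterioration is real once the spans grow. The $O(1/k)$ bounds for block descent in Beck and Tetruashvili (2013) involve the radius of a sublevel set, which $\|H\|_{\mathcal D}$ does not control. Our rotating system is in the spirit of the instability example of Markus and Yamabe (1960).

### 1.3 Notation

Functions are identified with their values on the sample. We write $\Pi^\perp=I-\Pi$, and $J\times J$ matrices act blockwise on $J$-tuples of vectors. The constants $c,C>0$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\Gamma$ and the $\lambda_j$ unless we say otherwise. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle z,z'\rangle=\operatorname{Re}\bar zz'$ and real $2\times2$ matrices act on complex numbers.

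## 2 Convergence Rates

**Theorem 2.1 (Sharp Rates).** *For all $k\ge1$,*

$$
\mathcal R_k\asymp
\begin{cases}
1/k&\text{if }\Gamma\text{ is nonsingular},\\
\log(k+1)/k&\text{if }\Gamma\text{ is singular and }\kappa=0,\\
k^{-\alpha}&\text{if }\kappa>0.
\end{cases}
$$

A penalty that vanishes when all models agree is singular, so it never attains the rate $1/k$. Write

$$
\alpha_J=\frac{2\sin(\pi/J)}{1+\sin(\pi/J)} .
$$

**Corollary 2.2 (Pairwise and Ensemble Penalties).** *For a pairwise penalty, including that of Shi et al. (2026), $\mathcal R_k\asymp\log(k+1)/k$. For the ensemble penalty with $J\ge3$, $\mathcal R_k\asymp k^{-\alpha_J}$.*

For example, $\alpha_3\approx0.928$, $\alpha_6=2/3$ and $\alpha_{10}\approx0.472$, and $\alpha_J\sim2\pi/J$ as $J\to\infty$.

By *greedy backfitting* we mean AFS applied to $\|y-f_1-\dots-f_J\|^2$ in a Hilbert space, with finite dictionaries in the unit ball.

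**Corollary 2.3 (Greedy Backfitting).** *The worst-case excess of greedy backfitting over comparators with $\|H\|_{\mathcal D}\le1$ has order $1/k$ for $J=1$, order $\log(k+1)/k$ for $J=2$, and order $k^{-\alpha_J}$ for $J\ge3$.*

**Remark 2.4 (Hard Instances).** The logarithm already appears when the teacher has a single atom. In the polynomial lower bound, the comparator uses two atoms per model, and AFS selects all of them in its first two sweeps. The slowdown comes from atoms added after the correct ones have been found.

### 2.1 Convex Losses and Rescaling

Here $\ell(y,\cdot)$ may be any convex function whose derivative is Lipschitz uniformly in $y$. Constants may depend on the Lipschitz constant, and we assume that the minima in the algorithm are attained.

**Theorem 2.5 (Smooth Convex Losses).** *The first two upper bounds of Theorem 2.1 remain valid. If $\kappa>0$, then $\mathcal R_k\le Ck^{-s}$.*

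*Rescaled AFS* ends each sweep by replacing $F$ with $tF$, where $t\in\mathbb R$ minimizes $\hat{\mathcal L}(tF)$.

**Theorem 2.6 (Rescaled AFS).** *For every $\Gamma$, $H$ and $k\ge1$, rescaled AFS satisfies $\hat{\mathcal L}(F^k)-\hat{\mathcal L}(H)\le C\|H\|_{\mathcal D}^2/k$.*

For the square loss, no method with $k$ atoms per model has a better worst-case order (Appendix A.2).

## 3 Risk Bounds

We return to the square loss and consider teachers that are well specified but carry no extra signal. A method that avoids negative transfer should then match supervised learning.

**Assumption 3.1.** The design is fixed, and $Y_i=\mu(X_i)+\varepsilon_i$ with independent $N(0,1)$ errors. Each dictionary has at most $p$ atoms, where $p\ge2$. Some $H$ with $\|H\|_{\mathcal D}\le1$ has zero agreement penalty and satisfies $h_j(Z_i)=\mu(X_i)$ for all $j$ and all $i\le n$.

We normalize prediction error as in (1), by setting $\mathcal E(f)=\frac1N\sum_{i\le n}(f(Z_i)-\mu(X_i))^2$.

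**Theorem 3.2 (Risk Bound).** *Under Assumption 3.1, AFS satisfies*

$$
\mathbb E\,\mathcal E(f_1^k)\le C\Big(\mathcal R_k+\frac{k\log p}N\Big).
$$

*For rescaled AFS, and for forward selection of $f_1$ on the labeled data alone, the bound holds with $1/k$ in place of $\mathcal R_k$.*

Suppose $\log p\le N$ and optimize over $k$. The last two methods attain $(\log p/N)^{1/2}$. When $\kappa>0$, the bound for AFS is only $(\log p/N)^{\alpha/(1+\alpha)}$. The next theorem shows that this exponent is sharp for the ensemble penalty.

**Theorem 3.3 (Negative Transfer at Every Stopping Time).** *Take the ensemble penalty with $J\ge3$, any weights $\lambda_j>0$, and any $\epsilon>0$. Let $N$ be sufficiently large, with $n\ge N^{1/(1+\alpha_J)}$ and $m\ge2J+2$. There is an instance of Assumption 3.1 with $p\le N$ on which, with probability at least $1-\epsilon$, AFS satisfies*

$$
\inf_{k\ge0}\mathcal E(f_1^k)\ge N^{-\frac{\alpha_J}{1+\alpha_J}-\epsilon}.
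$$

**Remark 3.4 (Source of the Harm).** With five teachers the exponent is $2/5$, against $1/2$ without them. Each teacher in the example has only three atoms, and rescaled AFS attains the supervised rate on the same objective. The harm therefore comes from the update rule, and no choice of stopping time removes it.

## 4 Conclusion

The worst-case cost of fitting coupled models in turn is decided by the kernel of the agreement penalty and by its twist. Pairwise agreement loses a logarithm. Agreement with an average of teachers loses a power of $k$, and with it a power of the sample size. One rescaling per sweep removes both losses.

**Limitations.** The lower bounds are worst-case, and we do not track how constants depend on $J$. Theorem 3.3 concerns a fixed design whose atoms behave differently on labeled and unlabeled points, and we do not prove a version for i.i.d. designs. We also do not show that $k^{-s}$ is sharp for non-quadratic losses.

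## A Proofs

### A.1 Proof of the Upper Bounds in Theorems 2.1, 2.5 and 2.6

We treat any objective on a product of Hilbert spaces of the form

$$
\mathcal L(F)=\sum_j\Lambda_j(f_j)+\langle x,\Omega x\rangle,\qquad x=x(F)=(U_1f_1,\dots,U_Jf_J). \tag{3}
$$

Here the $\Lambda_j$ are convex, the linear maps $U_j$ take values in a common Hilbert space and have norm at most $L$, and $\nabla\mathcal L$ is $L$-Lipschitz. Constants depend on $\Omega$ and $L$. Objective (1) has this form, with $U_j$ equal to $\sqrt{\Gamma_{jj}}$ times restriction to the unlabeled points. Replacing $\mathcal L$ by $t^{-2}\mathcal L(t\,\cdot)$, we may assume $\|H\|_{\mathcal D}\le1$.

Let $D(F',F)=\mathcal L(F')-\mathcal L(F)-\langle\nabla\mathcal L(F),F'-F\rangle$. Then

$$
D(F',F)\ge\langle x'-x,\Omega(x'-x)\rangle,\qquad D(F',F)\ge\tfrac1{2L}\|\nabla\mathcal L(F')-\nabla\mathcal L(F)\|^2. \tag{4}
$$

The first bound follows from convexity of the $\Lambda_j$. The second holds for every convex function with $L$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5).

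Write $G^k=\nabla\mathcal L(F^k)$, $x^k=x(F^k)$ and $w^k=x^k-x^{k-1}$. Define

$$
a_k=\mathcal L(F^k)-\mathcal L(H),\qquad \Delta_k=\sqrt{a_{k-1}-a_k},\qquad d_k=\sqrt{D(H,F^k)},
$$

so that $a_k+d_k^2=\langle G^k,F^k-H\rangle$. We bound $a_K$ and may assume $a_K>0$. All indices below are at most $K$. By convexity of $a\mapsto a^{-r}$,

$$
\Delta_k^2\ge c\,a_{k-1}^{1+r}\text{ for all }k\quad\Longrightarrow\quad a_K\le(crK)^{-1/r}. \tag{5}
$$

**Step 1. One sweep.** Suppose an update of block $j$ moves $F$ to $F'$ and lowers the objective by $\delta$. The gradient at $F'$ vanishes on $S_j^k$, so $\delta=D(F,F')$. By (4), $x_j$ moves by at most $\sqrt\delta$ and the gradient by at most $\sqrt{2L\delta}$. The update is at least as good as a line search along any $\psi\in\mathcal D_j$, so $|\langle\nabla_j\mathcal L(F),\psi\rangle|\le\sqrt{2L\delta}$. Over a whole sweep this gives

$$
\|w^k\|\le\Delta_k,\qquad |\langle G^{k-1},H\rangle|+|\langle G^k,H\rangle|\le C\Delta_k. \tag{6}
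$$

In particular, $\Delta_1^2\le a_0\le-\langle G^0,H\rangle\le C\Delta_1$. Hence $a_0\le C$, and $\Delta_k\le C$ for all $k$.

After block $j$ is updated, the rest of the sweep changes its gradient by $2U_j^*\sum_{l>j}\Omega_{jl}w_l^k$. Therefore

$$
\langle G^k,F\rangle=\langle(\Omega-I-\mathsf T)w^k,x(F)\rangle\quad\text{whenever }f_j\in S_j^k\text{ for all }j. \tag{7}
$$

**Step 2. A Lyapunov inequality.** Choose $C'$ large enough that the symmetric matrix

$$
\mathsf Q=\Pi+s(\Pi\mathsf T\Pi^\perp-\Pi^\perp\mathsf T\Pi)+C'\Pi^\perp
$$

is positive definite, and put $V_k=\langle x^k,\mathsf Qx^k\rangle^{1/2}$. By (6) and (7),

$$
a_k+d_k^2\le C\Delta_k(1+V_k),\qquad |V_k-V_{k-1}|\le C_1\Delta_k,\quad C_1=\|\mathsf Q\|^{1/2}. \tag{8}
$$

By (4), $\|\Pi^\perp x^k\|\le C(1+d_k)$. So, up to errors $O(\Delta_k(1+d_k))$,

$$
\begin{aligned}
a_k+d_k^2&=-\langle(I+\mathsf T)\Pi w^k,\Pi x^k\rangle-\langle\mathsf T\Pi^\perp w^k,\Pi x^k\rangle,\\
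V_k^2-V_{k-1}^2\le2\langle\mathsf Qw^k,x^k\rangle&=2\langle\Pi w^k,\Pi x^k\rangle+2s\langle\mathsf T\Pi^\perp w^k,\Pi x^k\rangle .
\end{aligned}
$$

Add $2s$ times the first line to the second. The terms in $\Pi^\perp w^k$ cancel, leaving

$$
2\big\langle\big((1-s)I-s\Pi\mathsf T\Pi\big)\Pi w^k,\Pi x^k\big\rangle .
$$

By skew symmetry, the matrix here has norm $\sqrt{(1-s)^2+s^2\kappa^2}=\sqrt{2(1-s)}$. The $\mathsf Q$-norm is the usual norm on $\ker\Omega$, so $\|\Pi x^k\|\le V_{k-1}+C(1+d_k)$. We obtain

$$
V_k^2-V_{k-1}^2+2s(a_k+d_k^2)\le2\sqrt{2(1-s)}\,\Delta_kV_{k-1}+C\Delta_k(1+d_k). \tag{9}
$$

**Step 3. Zero twist.** If $\Gamma$ is nonsingular, then $V_k\le C(1+d_k)$, and (8) gives $a_k\le C\Delta_k$. Thus $a_{k-1}=a_k+\Delta_k^2\le C\Delta_k$, and (5) gives $a_K\le C/K$.

If $\kappa=0$, then $s=1$ and (9) gives $V_k^2-V_{k-1}^2+2a_k\le C\Delta_k$. Let $\Sigma=\sum_{k=0}^Ka_k$. Summation by parts gives $\sum_kk\Delta_k^2\le\Sigma$, so

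$$
\Sigma\le C+C\sum_k\Delta_k\le C+C\sqrt{\Sigma\log(K+1)} .
$$

Hence $Ka_K\le\Sigma\le C\log(K+1)$.

**Step 4. Growth of the models.** Now let $\kappa>0$. Put $\theta=(1-s)/(2s)$ and $M_k=\max_{l\le k}(1+V_l)$. Suppose that numbers $r_k>0$ and a constant $C_0\ge1$ satisfy

$$
V_k^2-V_{k-1}^2+2sr_k\le2\sqrt{2(1-s)}\,\Delta_k(V_{k-1}+C_0)\qquad(k\le T). \tag{10}
$$

The arithmetic–geometric mean inequality gives $V_k^2-V_{k-1}^2\le2\theta\Delta_k^2(V_{k-1}+C_0)^2/r_k$. The function $\Psi(u)=\int_0^u(\sqrt t+C_0)^{-2}dt$ is concave, so $\Psi(V_k^2)-\Psi(V_{k-1}^2)\le2\theta\Delta_k^2/r_k$. Since $\Psi(V^2)\ge2\log(1+V/C_0)-2$,

$$
M_T^2\le C\exp\Big(2\theta\sum_{k\le T}\Delta_k^2/r_k\Big). \tag{11}
$$

In (9), bound $C\Delta_kd_k$ by $2sd_k^2+C\Delta_k$ and use $a_{k-1}=a_k+\Delta_k^2$. This gives (10) with $r_k=a_{k-1}$. Since $\sum_{k\le T}\Delta_k^2/a_{k-1}\le\log(a_0/a_T)$, we get $M_T^2\le Ca_T^{-2\theta}$.

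By (8), $a_{k-1}\le C\Delta_kM_{k-1}$. Together with (5), this shows that

$$
M_k^2\le Ca_k^{-\vartheta}\text{ for all }k\quad\Longrightarrow\quad a_K\le CK^{-1/(1+\vartheta)}. \tag{12}
$$

Taking $\vartheta=2\theta$ proves Theorem 2.5, because $1/(1+2\theta)=s$.

**Step 5. Quadratic objectives.** If $\mathcal L$ is quadratic, then $\sqrt{D(F',F)}$ is a seminorm of $F'-F$. We prove that $M_T^2a_T^\theta\le C$ for all $T$. By (12), this gives the exponent $1/(1+\theta)=\alpha$.

Call sweep $T$ *slow* if $\Delta_TM_{T-1}\le(2C_1/\theta)\,a_{T-1}$. If it is not slow, (8) gives

$$
\log\frac{M_T^2}{M_{T-1}^2}\le\frac{2C_1\Delta_T^2}{\Delta_TM_{T-1}}\le\frac{\theta\Delta_T^2}{a_{T-1}}\le\theta\log\frac{a_{T-1}}{a_T},
$$

so $M_T^2a_T^\theta\le M_{T-1}^2a_{T-1}^\theta$. As $M_0^2a_0^\theta\le C$, it remains to treat slow sweeps.

Let $T$ be slow and put $\delta=a_{T-1}$. The spans are nested, so (6) and (7) give, for every $k\le T$,

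$$
|\langle G^T,F^k-H\rangle|\le C\Delta_TM_T\le C\delta .
$$

In particular, $d_T^2\le C\delta$. The identity $a_k=a_T+\langle G^T,F^k-F^T\rangle+D(F^k,F^T)$ shows that $|a_k-D(F^k,F^T)|\le C\delta$. The triangle inequality now yields

$$
|d_k-\sqrt{a_k}|\le C\sqrt\delta\qquad(k\le T).
$$

Thus $d_k\le C$, and (9) gives (10) with $r_k=a_k+d_k^2+2\Delta_k^2$. These numbers satisfy $r_k\ge a_{k-1}$ and $r_k\ge2a_{k-1}-C\sqrt{\delta a_{k-1}}$. Hence $2/r_k\le a_{k-1}^{-1}+C\sqrt\delta\,a_{k-1}^{-3/2}$, and

$$
\sum_{k<T}\frac{2\Delta_k^2}{r_k}\le\int_\delta^{a_0}\big(a^{-1}+C\sqrt\delta\,a^{-3/2}\big)\,da\le\log\frac{a_0}\delta+C .
$$

By (11), $M_T^2\le CM_{T-1}^2\le C\delta^{-\theta}\le Ca_T^{-\theta}$. This completes the upper bounds in Theorem 2.1.

**Step 6. Rescaling.** For rescaled AFS, $\langle G^{k-1},F^{k-1}\rangle=0$. The bound on $\langle G^{k-1},H\rangle$ in (6) still holds, since rescaling only lowers the objective further. So $a_{k-1}\le-\langle G^{k-1},H\rangle\le C\Delta_k$, and (5) proves Theorem 2.6. ∎

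### A.2 A Normal Form for the Lower Bounds

Multiply the labeled values of model $j$ by $\sqrt{\lambda_j/N}$ and its unlabeled values by $\sqrt{\Gamma_{jj}/N}$. The model becomes a vector $f_j=(f_j^{\mathcal V},x_j)$ in a Euclidean space $\mathcal V\oplus\mathcal U$, and (1) becomes

$$
\mathcal L(F)=\sum_j\|y_j-f_j^{\mathcal V}\|^2+\langle x,\Omega x\rangle. \tag{13}
$$

We may choose the targets $y_j$ freely. Indeed, add a coordinate to $\mathcal V$ on which all atoms vanish, and use it to equalize the norms $\|y_j\|/\sqrt{\lambda_j}$. Then apply an orthogonal map of $\mathcal V$ in each block to make the vectors $y_j/\sqrt{\lambda_j}$ equal. This changes the objective by a constant, and the result is a data set once we take distinct $X_i$. By scaling, it also suffices to bound the atoms and $\|H\|_{\mathcal D}$ by constants.

As a function of $f_j$, the objective is $\|\rho_j-f_j\|^2$ plus a constant, where $\rho_j=(y_j,-\sum_{l\ne j}\Omega_{jl}x_l)$. Let $P^\perp$ project onto the orthogonal complement of the current span. AFS selects the atom with the largest *score*

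$$
|\langle P^\perp\rho_j,\psi\rangle|\,/\,\|P^\perp\psi\| .
$$

The objective never exceeds $\mathcal L(0)$, and a refit over any subspace containing $f_j$ moves $f_j$ by at most $\mathcal L(0)^{1/2}$.

Suppose $\mathcal U$ is $\mathbb R$ or $\mathbb C$, and each $S_j^k$ projects onto $\mathcal U$. Let $\varphi_j^k(x_j)$ be the least labeled loss among elements of $S_j^k$ with unlabeled part $x_j$. The first-order conditions of sweep $k$ are

$$
\nabla\varphi_j^k(x_j^k)+\big[(\Omega+I+\mathsf T)w^k+2\Omega x^{k-1}\big]_j=0 .
$$

So every $v\in\mathcal U^J$ with $\Omega v=0$ satisfies

$$
v^*(I+\mathsf T)(x^k-x^{k-1})=-\sum_j\bar v_j\,\nabla\varphi_j^k(x_j^k). \tag{14}
$$

Finally, $\mathcal R_K\ge c/K$ for every $\Gamma$. Give block 1 orthonormal atoms $u_1,\dots,u_{2K}\in\mathcal V$ and the target $y_1=\frac1{2K}\sum_lu_l$, and leave the other dictionaries empty. Any $K$ atoms leave excess at least $1/(4K)$. It therefore suffices to prove the other lower bounds for large $K$.

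### A.3 Proof of the Logarithmic Lower Bound in Theorem 2.1

Let $\Gamma$ be singular, and let $v$ be a real unit vector in $\ker\Omega$ of minimal support. Give empty dictionaries to the blocks outside the support and discard them. We may then assume that $\ker\Omega=\mathbb Rv$ and that all $v_j\ne0$.

Let $\bar x\in\mathbb R^J$ result from $(1,0,\dots,0)$ by minimizing $\langle x,\Omega x\rangle$ over coordinates $2,\dots,J$ in turn. Since $(\Omega v)_1=0$, some $\Omega_{1j}$ with $j\ge2$ is nonzero. Hence $(\Omega\bar x)_1^2\le\langle\bar x,\Omega\bar x\rangle<1$. Put

$$
m_0=\frac{1-(\Omega\bar x)_1}2\in(0,1),\qquad b=\frac{1-m_0}2,\qquad \nu=2v_1^2,\qquad \eta=(2\nu\log K)^{-1/2}.
$$

Take $\mathcal U=\mathbb Re$, and let $\mathcal V$ have orthonormal basis $u_2,\dots,u_{2K},o,o'$. Write $g_k=\sum_{l=k}^{2K}u_l/l$. Each block $j\ge2$ has the single atom $e$ and target $0$. Block 1 has target $y_1=u_2+bg_3$ and atoms

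$$
\psi_2=e+\eta g_3+K^{-1/2}o,\qquad \psi_1=\psi_2+u_2,\qquad u_3,\dots,u_{2K},\qquad \chi_\pm=\tfrac14g_3\pm o'.
$$

Since $y_1=\psi_1-\psi_2+2b(\chi_++\chi_-)$, the comparator $H=(y_1,0,\dots,0)$ has $\|H\|_{\mathcal D}\le4$ and $\mathcal L(H)=0$. Also $\mathcal L(0)\le2$.

**Step 1. The first two sweeps.** Let $K\to\infty$. In sweep 1, the score of $\psi_1$ tends to $1/\sqrt2$, and every other score is at most $b+o(1)$. So $\psi_1$ is selected and $x^1\to\bar x/2$. In sweep 2, $\rho_1=y_1+(m_0+o(1))e$. The score of $\psi_2$ tends to $(1-m_0)/\sqrt2>b$, and the others are again at most $b+o(1)$. So $\psi_2$ is selected.

**Step 2. The drift.** Suppose block 1 has since selected $u_3,\dots,u_k$ in order, where $k\ge2$. With $\sigma_k=\|g_{k+1}\|^2$,

$$
\varphi_1^k(x)=\sigma_k(b-\eta x)^2+x^2/K .
$$

Put $\pi_k=(\eta/b)\,v_1v^\top(I+\mathsf T)x^k$. The linear form $x\mapsto v_1v^\top(I+\mathsf T)x-x_1$ vanishes at $v$, and $\|\Pi^\perp x^k\|\le C$. Hence $\pi_k=\eta x_1^k/b+O(\eta)$. Equation (14) becomes

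$$
(1+\gamma_k)\pi_k=\pi_{k-1}+\nu\eta^2\sigma_k+O(\eta\gamma_k),\qquad\gamma_k=\nu(\eta^2\sigma_k+1/K). \tag{15}
$$

Since $\frac1{k+1}-\frac1{2K+1}\le\sigma_k\le\frac1k$, the sum $\sum_{k=2}^K\nu\eta^2\sigma_k$ is at most $1/2$ and tends to $1/2$. Moreover, $\sum_{k=2}^K\gamma_k\le3$ and $\pi_1=O(\eta)$. So $\pi_k\le1/2+O(\eta)$ while this order of selection lasts.

**Step 3. The order persists.** Let $3\le k\le K$, and suppose the order holds through sweep $k-1$. The current span is generated by $u_2,\dots,u_{k-1}$ and $\tilde\psi=e+\eta g_k+K^{-1/2}o$. Let $x'$ be the coefficient of $\tilde\psi$ in the projection of $\rho_1$ onto this span. Then $|x'-x_1^{k-1}|\le C$, so $b-\eta x'>0$ by Step 2. For $l\ge k$, the score of $u_l$ is

$$
\frac{b-\eta x'}{l}\Big(1-\frac{\eta^2}{l^2\|\tilde\psi\|^2}\Big)^{-1/2},
$$

which is strictly decreasing in $l$. The scores of $\chi_\pm$ are at most $(b-\eta x')/(4(k-1))$. Thus $u_k$ is selected.

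So (15) holds up to $k=K$ and gives $\pi_K\ge e^{-3}/2-o(1)$. Hence $x_1^K\ge c\sqrt{\log K}$, and $\mathcal L(F^K)\ge(x_1^K)^2/K\ge c\log K/K$. ∎

### A.4 A Planar System

Let $\kappa>0$ and $\tau=\sqrt{(1-s)/(1+s)}$. Then $\kappa=2\tau/(1-\tau^2)$ and $\alpha=1-\tau^2$. Put $\beta=\tau^2/2$ and $\xi=\tau/2$, and let $R_t$ be multiplication by $t^{\mathrm i\xi}$. Define

$$
B=\frac1{2s}\begin{pmatrix}\tau^2&-\tau\\-\tau&2+\tau^2\end{pmatrix}\succ0,\qquad A(t)=\frac{R_tBR_t^{-1}}{2t},\qquad g(t)=\mathrm i\gamma\,t^{-1+\mathrm i\xi},\qquad\gamma=\sqrt{\frac{1+\tau^2}{2s}}.
$$

Direct calculation gives $B-\xi(\mathrm iB-B\mathrm i)=\operatorname{diag}(0,2\gamma^2)$ and

$$
A'(t)=-g(t)g(t)^\top,\qquad B1=-(1+\mathrm i\kappa)(\beta+\mathrm i\xi). \tag{16}
$$

For real $\kappa'$, the equation $(1+\mathrm i\kappa')\dot q=-2A(t)q$ has transition matrix

$$
\Phi(t,u)=R_t\,(t/u)^{\mathsf M}R_u^{-1},\qquad\mathsf M=-(1+\mathrm i\kappa')^{-1}B-\mathrm i\xi .
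$$

The real matrix $\mathsf M$ has negative trace. When $\kappa'=\kappa$, (16) gives $\mathsf M1=\beta$. So for $\kappa'$ near $\kappa$, it has one negative eigenvalue and one eigenvalue $\beta'\in(0,1/2)$. The latter has a unit eigenvector $\hat q$, and $(\beta',\hat q)\to(\beta,1)$ as $\kappa'\to\kappa$.

If $\hat q$ is real, then $-\operatorname{Im}[(1-\mathrm i\kappa')B1]=\xi(1+\kappa'^2)$. This quadratic equation has at most two roots, so

$$
\operatorname{Im}\hat q\ne0\quad\text{for all }\kappa'\ne\kappa\text{ close enough to }\kappa. \tag{17}
$$

We now discretize. Fix a large $t_0$ and $K\ge3$, and put $t_k=t_0+k$. Let $g_l=g(t_l)$ for $3\le l\le K$, and choose $g_1,g_2\in\mathbb C$ with $g_1g_1^\top+g_2g_2^\top=A(t_K)$. Let $\mathcal V$ have orthonormal basis $u_1,\dots,u_K$. Define

$$
\Xi z=\sum_{l=1}^K\langle g_l,z\rangle u_l,\qquad A_k=A(t_K)+\sum_{l=k+1}^Kg_lg_l^\top\quad(2\le k\le K),
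$$

and put $A_0=A_1=A_2$. The squared distance from $\Xi z$ to $\operatorname{span}(u_3,\dots,u_k)$ is $\langle z,A_kz\rangle$. Comparing the sum with the integral of (16) gives $A_k=A(t_k)+O(t_k^{-2})$. In particular, both eigenvalues of $A_k$ have order $1/t_k$.

**Lemma A.1.** *Fix $\kappa'$ near $\kappa$. Suppose $p_0=R_{t_0}\hat q$, and that for $1\le k\le T\le K$ the complex numbers $p_k,q_k,\zeta_k$ satisfy*

$$
(1+\mathrm i\kappa')(p_k-p_{k-1})=-2A_kq_k+\zeta_k,\qquad|p_k-q_k|\le\eta,\qquad|q_k|\le\eta\sqrt{t_k},\qquad\sum_k|\zeta_k|\le\eta .
$$

*Then $q_k=(t_k/t_0)^{\beta'}R_{t_k}\big(\hat q+O(\eta)\big)$ for $1\le k\le T$, with a constant depending only on $\kappa$ and $\kappa'$.*

*Proof.* Taylor expansion gives $\Phi(t_{k-1},t_k)=I+2(1+\mathrm i\kappa')^{-1}A(t_k)+O(t_k^{-2})$. Hence $\Phi(t_{k-1},t_k)p_k=p_{k-1}+e_k$, where $|e_k|\le|\zeta_k|+C\eta/t_k$. It follows that

$$
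p_k=\Phi(t_k,t_0)p_0+\sum_{l\le k}\Phi(t_k,t_{l-1})e_l .
$$

The first term is $(t_k/t_0)^{\beta'}R_{t_k}\hat q$. To bound the sum, use $\|\Phi(t,u)\|\le C(t/u)^{\beta'}$ for $t\ge u$, and $\sum_l(t_{l-1}/t_0)^{-\beta'}/t_l\le C$. ∎

### A.5 Proof of the Polynomial Lower Bound in Theorem 2.1

We first prescribe the spans, and then build dictionaries for which AFS selects them.

**Step 1. The spans.** Use Appendix A.4 with $\kappa'=\kappa$ and $\mathcal U=\mathbb C$. Choose a unit vector $v\in\mathbb C^J$ with $\Omega v=0$ and $\Pi\mathsf T\Pi v=\mathrm i\kappa v$. Then $v^*\mathsf T\Pi=\mathrm i\kappa v^*$. Write $v_j=|v_j|\omega_j$ with $|\omega_j|=1$, and put $q_0=t_0^{\mathrm i\xi}$ and $x^\star=-q_0v$. Define the planes

$$
\mathcal P_j=\{(\Xi(\bar\omega_jx),x):x\in\mathbb C\}.
$$

Let $h_j\in\mathcal P_j$ have unlabeled part $x_j^\star$, and let $y_j$ be its labeled part. Then $\mathcal L(H)=0$ and $\mathcal L(0)\le C/t_0$.

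Fix an orthonormal basis of each $\mathcal P_j$, and let $S_j^1$ be the line through either basis vector. This leaves $2^J$ choices. For $2\le k\le K$, let $S_j^k=\mathcal P_j+\operatorname{span}(u_3,\dots,u_k)$. Consider the iterates obtained by refitting over these spans.

**Step 2. The spiral.** Put

$$
z^k=x^k-x^\star,\qquad q_k=v^*z^k,\qquad p_k=(1+\mathrm i\kappa)^{-1}v^*(I+\mathsf T)z^k .
$$

Then $p_0=q_0$ and $|p_k-q_k|\le C\|\Pi^\perp z^k\|\le Ct_0^{-1/2}$. For $k\ge2$ we have $\varphi_j^k=\langle\bar\omega_jz_j,A_k(\bar\omega_jz_j)\rangle$, so

$$
c\,|q_k|^2/t_k\le\mathcal L(F^k)\le C/t_0. \tag{18}
$$

Since $A_k$ is real-linear, (14) gives, for $k\ge2$,

$$
(1+\mathrm i\kappa)(p_k-p_{k-1})=-2\sum_j|v_j|A_k(\bar\omega_jz_j^k)=-2A_kq_k .
$$

The first sweep moves $z$ by $O(t_0^{-1/2})$, so it satisfies the same equation with an error $\zeta_1=O(t_0^{-1/2})$. Lemma A.1 applies with $\eta=Ct_0^{-1/2}$. Fix $t_0$ large, independently of $K$. Then $|q_K|\ge\frac12(t_K/t_0)^\beta$, and (18) gives

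$$
\mathcal L(F^K)-\mathcal L(H)\ge cK^{2\beta-1}=cK^{-\alpha} \tag{19}
$$

for each of the $2^J$ choices.

**Step 3. Removing degeneracy.** Extend the chosen ordered basis of $\mathcal P_j$ to orthonormal vectors $e_{j,1},\dots,e_{j,K}$ whose first $k$ span $S_j^k$. Let $\rho_j^k$ be the value of $\rho_j$ when block $j$ is updated in sweep $k$. With the spans fixed, the numbers $\langle\rho_j^k,e_{j,k}\rangle$ and $\langle\rho_j^1,e_{j,1}\pm e_{j,2}\rangle$ are linear forms in the targets.

None of these forms is identically zero. Since $A(t_K)\succ0$, the labeled parts of $e_{j,1},\dots,e_{j,K}$ are linearly independent. We can therefore choose $y_j$ with $\langle y_j,e_{j,l}\rangle=\mathbf 1\{l=k\}$ and set the other targets to zero. The iterates then stay at zero until the update in question, where the form equals one.

Now move the original targets slightly, so that all these forms are nonzero for all $2^J$ choices. By continuity, (19) survives with a smaller $c$. For $j=1,\dots,J$ in turn, order the basis of $\mathcal P_j$ so that $|\langle\rho_j^1,e_{j,1}\rangle|>|\langle\rho_j^1,e_{j,2}\rangle|$. This is possible because $\rho_j^1$ depends only on the choices in earlier blocks.

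**Step 4. The dictionaries.** Fix $j$ and drop it from the notation. Put $\psi_1=e_1$, $\psi_2=e_2$ and $\psi_{k+1}=\psi_k+\delta_{k+1}e_{k+1}$ for $2\le k<K$, with $\delta_2=1$. We choose the nonzero numbers $\delta_{k+1}$ inductively.

Suppose that in each sweep $l<k$, the atom $\psi_l$ has a strictly larger score than $\psi_{l+1},\dots,\psi_k$. For small $\delta_{k+1}$ it also beats $\psi_{k+1}$, by continuity. In sweep $k$, the score of $\psi_k$ is $|\langle\rho^k,e_k\rangle|>0$, and that of $\psi_{k+1}$ is

$$
\frac{|\delta_k\langle\rho^k,e_k\rangle+\delta_{k+1}\langle\rho^k,e_{k+1}\rangle|}{(\delta_k^2+\delta_{k+1}^2)^{1/2}} .
$$

This is strictly smaller for a small $\delta_{k+1}\ne0$ of the appropriate sign.

With the dictionaries $\{\psi_1,\dots,\psi_K\}$, AFS therefore produces exactly the prescribed spans. The atoms have bounded norm. Also $\|H\|_{\mathcal D}\le C$, because $\psi_1,\psi_2$ form an orthonormal basis of $\mathcal P_j$. Now (19) completes the proof of Theorem 2.1. ∎

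### A.6 Proof of Corollaries 2.2 and 2.3

For a pairwise penalty, $\Gamma$ is a graph Laplacian. Both $\Omega$ and $\mathsf T$ are block diagonal over the connected components, and each block of $\Omega$ has a one-dimensional kernel. A skew-symmetric form vanishes on a line, so $\kappa=0$.

For the ensemble penalty, conjugation by a diagonal sign matrix gives $\Omega=\mathbf 1\mathbf 1^\top$ and preserves $\kappa$. For $x\perp\mathbf 1$, we have $(\mathsf Tx)_j=2\sum_{l\le j}x_l-x_j$. Take $x_j=e^{\mathrm ij\phi}$ with $\phi=2\pi r/J$ and $1\le r<J$. Summing the geometric series gives $\Pi\mathsf Tx=-\mathrm i\cot(\phi/2)\,x$. Thus $\kappa=\cot(\pi/J)$ and $s=\sin(\pi/J)$, which proves Corollary 2.2.

Up to a constant, the backfitting objective is (3) with $U_j=I$, $\Omega=\mathbf 1\mathbf 1^\top$ and $\Lambda_j(f)=-2\langle y,f\rangle$. So Appendix A.1 gives the upper bounds in Corollary 2.3. Conversely, (13) can be written as $\|y-\sum_j\iota_jf_j\|^2$ with linear isometries $\iota_j$ into a Euclidean space. Every coupled instance is thus a backfitting instance, and the lower bounds follow. ∎

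### A.7 Proof of Theorem 3.2

On the labeled points, $f_j^k-\mu$ lies in one of at most $p^k$ fixed subspaces of dimension at most $k+1$. Let $Q_j$ be the largest squared norm of the projection of $\varepsilon$ onto one of them. The identity $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$ and Jensen's inequality give $\mathbb EQ_j\le8k\log p$. The agreement penalty is nonnegative and vanishes at $H$, so

$$
\mathcal R_k\ge\hat{\mathcal L}(F^k)-\hat{\mathcal L}(H)\ge\sum_j\lambda_j\Big(\tfrac12\mathcal E(f_j^k)-\frac{2Q_j}N\Big).
$$

Take expectations. For rescaled AFS, use Theorem 2.6 in the first inequality. For labeled-only selection, use Appendix A.1 with $J=1$ and $U_1=0$. ∎

### A.8 Proof of Theorem 3.3

Write $\alpha=\alpha_J$ and assume $\epsilon<1/2$. We choose a small $\delta>0$, then a large $t_0$, and then let $N\to\infty$. Constants may now depend on $\delta$.

**Step 1. The instance.** After changing the signs of the teachers' unlabeled values, the penalty in (13) is the squared norm of the sum of the unlabeled parts. Let $\mathcal U=\mathbb C\times\mathbb C^J$, and let $\mathbf e_j$ be the standard basis of $\mathbb C^J$, indexed cyclically. Define

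$$
v_j=\frac{e^{-2\pi\mathrm ij/J}}{\sqrt J},\qquad \nu_j=\frac{\big(v_j,\ \delta(\mathbf e_j-\mathbf e_{j+1})\big)}{\sqrt{1+2J\delta^2}} .
$$

Then $\|\nu_j\|^2=1/J$, and $\sum_jz_j\nu_j=0$ exactly when the $z_j\in\mathbb C$ are all equal. Appendix A.6 gives $v^*\mathsf Tv=\mathrm i\kappa$, and so

$$
2\sum_{l\le j}\nu_j^*\nu_l=1+\mathrm i\kappa',\qquad\kappa'=\frac{\kappa}{1+2J\delta^2}. \tag{20}
$$

Use Appendix A.4 with this $\kappa'$ and with $K=\lfloor N^{1/(1+\alpha)-\epsilon/2}\rfloor$. Put $\alpha'=1-2\beta'$. For small $\delta$, (17) and continuity give

$$
K^{1+\alpha'}\le N^{1-\epsilon/4},\qquad 0<\gamma\,|\operatorname{Im}\hat q|<\sqrt{J/8}\;|B\hat q|. \tag{21}
$$

Let $q_0=R_{t_0}\hat q$, and take the signal $\bar y=-\Xi q_0$, whose norm has order $t_0^{-1/2}$. The targets are $y_j=\sqrt{\lambda_j/\lambda_1}\,(\bar y+\varepsilon)$. Here the coordinates $\varepsilon_l$ are independent centered Gaussians whose variance is any fixed multiple of $1/N$. The deployment dictionary consists of

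$$
\psi_\pm=(\Xi\omega_\pm,\ \omega_\pm\nu_1),\quad\text{where }\omega_\pm=e^{\pm\mathrm i\pi/4}\frac{A_2q_0}{|A_2q_0|},
$$

and the chain $u_3,\ u_4-u_3,\ \dots,\ u_K-u_{K-1}$. The chain is modeled on the lower bounds of Nesterov (2004). Teacher $j$ has the three atoms $\bar y/\|\bar y\|$, $\nu_j$ and $\mathrm i\nu_j$.

The comparator $h_j=(\sqrt{\lambda_j/\lambda_1}\,\bar y,-q_0\nu_j)$ reproduces the signal, has zero penalty, and has bounded atomic norm. Shrinking the signal by a constant is equivalent to enlarging the noise by that constant, so this yields an instance of Assumption 3.1. It needs $K\le n$ labeled and $2J+2\le m$ unlabeled points. On any further points, set the atoms and $\mu$ to zero.

**Step 2. The noise.** For $3\le k\le K$, put

$$
\zeta_k=2\Big(\varepsilon_1g_1+\varepsilon_2g_2+\sum_{l>k}\varepsilon_lg_l\Big),
$$

which is Gaussian with covariance $O(1/(Nt_k))$. Let $\varrho=C\sqrt{\log N/N}$. With probability tending to one,

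$$
\max_l|\varepsilon_l|\le\varrho,\qquad|\zeta_k|\le\varrho\,t_k^{-1/2}\text{ for all }k\ge3,\qquad\sum_{l=3}^K\varepsilon_l^2\ge cK/N .
$$

We work on this event. For large $N$ it implies $\|\varepsilon\|^2\le1/t_0$, $\mathcal L(0)\le C/t_0$ and $\sum_{k\ge3}|\zeta_k|\le t_0^{-1/2}$.

**Step 3. The first sweeps.** In sweep 1, multiply the deployment scores by $t_0$. Up to errors $O(1/t_0)$, they equal $\sqrt{J/8}\,|B\hat q|$ for $\psi_\pm$, $\gamma|\operatorname{Im}\hat q|$ for $u_3$, and zero for the differences. By (21), one of $\psi_\pm$ is selected, with a coefficient $O(1/t_0)$.

Each teacher then selects $\bar y/\|\bar y\|$, since its score has order $t_0^{-1/2}$ and the other two scores are $O(1/t_0)$. So $\rho_1$ is unchanged in sweep 2. The selected deployment atom has inner product $O(1/t_0)$ with each of the others, so their scores change by $O(t_0^{-2})$. The other of $\psi_\pm$ is therefore selected. From sweep 3 on, each teacher is refitted over all three of its atoms.

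**Step 4. The spiral.** Write the unlabeled part of $f_j^k$ as $(z_j^k-q_0)\nu_j$, and put

$$
q_k=z_1^k,\qquad p_k=\frac2{1+\mathrm i\kappa'}\sum_{l\le j}(\nu_j^*\nu_l)\,z_l^k .
$$

By (20), $p_k=q_k$ when the $z_j^k$ are all equal, as they are for $k=0$. Hence $|p_k-q_k|\le C\|\sum_jz_j^k\nu_j\|\le Ct_0^{-1/2}$.

Suppose the chain has been selected in order through sweep $k\ge3$. The labeled loss of block 1 is then the sum of $(\varepsilon_l-\langle g_l,q_k\rangle)^2$ over $l\le2$ and $l>k$. It is at most $C/t_0$, so $|q_k|\le C\sqrt{t_k/t_0}$. Add the first-order conditions of the $J$ blocks and use $\sum_j\nu_j=0$. This gives

$$
(1+\mathrm i\kappa')(p_k-p_{k-1})=-2A_kq_k+\zeta_k .
$$

The first two sweeps move $z$ by $O(t_0^{-1/2})$, so they satisfy this equation with errors $\zeta_1,\zeta_2$ of that size. By Lemma A.1,

$$
q_k=(t_k/t_0)^{\beta'}R_{t_k}\big(\hat q+O(t_0^{-1/2})\big) \tag{22}
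$$

for $k\le2$, and afterwards for as long as the chain is selected in order.

**Step 5. The order persists.** Let $3\le k\le K$, and suppose the order holds through sweep $k-1$. A refit of block 1 over its current span would give $z_1=z'$ with $|z'-q_{k-1}|\le Ct_0^{-1/2}$. So $z'$ also has the form (22). The $u_l$-coordinate of $P^\perp\rho_1$ is zero for $3\le l<k$, and equals $\varepsilon_l-\langle g_l,z'\rangle$ for $l\ge k$.

The next chain atom equals $u_k$ modulo the current span. Since $\operatorname{Im}\hat q\ne0$, for large $t_0$ its score is at least

$$
c\,t_k^{-1}(t_k/t_0)^{\beta'}-\varrho .
$$

For $l>k$, we have $|g_l-g_{l-1}|\le Ct_k^{-2}$, and hence $\|P^\perp(u_l-u_{l-1})\|\ge1$. Every later atom therefore has score at most

$$
Ct_k^{-2}(t_k/t_0)^{\beta'}+2\varrho .
$$

By (21), $\varrho=o(t_K^{\beta'-1})$. So the next chain atom is selected when $t_0$ and $N$ are large, and (22) holds for all $k\le K$.

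**Step 6. The risk.** From here on, constants may depend on $t_0$. Up to a constant factor, $\mathcal E(f_1^k)$ is the squared distance from $\bar y$ to the labeled part of $f_1^k$. For $k\le K$, (21) and (22) show that it is at least

$$
\langle q_k,A_kq_k\rangle\ge cK^{-\alpha'}\ge cK/N .
$$

For $k\ge K$, the fit interpolates the noisy coordinates $3,\dots,K$, so the squared distance is at least $\sum_{l=3}^K\varepsilon_l^2\ge cK/N$. Finally, $cK/N\ge N^{-\alpha/(1+\alpha)-\epsilon}$ for large $N$. ∎
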